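\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\REL}{\mathrm{REL}}
\newcommand{\SDP}{\mathrm{SDP}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Price of Exact Orthogonality in Sparse PCA:\\
Algorithms and Hardness for Jointly Optimal Components}
\author{Claude}
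\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse Principal Component Analysis (SPCA) with several components asks for $r$ orthonormal vectors in $\R^n$, each with at most $p$ nonzero entries, that together explain as much variance as possible. Existing guarantees concern one component at a time, restricted supports, or covariance matrices of fixed rank. We study the joint problem on arbitrary covariance matrices and show that, for fixed sparsity, its approximability is $p^{\Theta(1)}$.
First, we prove \textbf{hardness}: for an absolute constant $c>0$ and every large fixed $p$, the joint optimum is NP-hard to approximate within $p^c$, although each single component can be optimized in polynomial time.
Second, we give \textbf{algorithms} with exactly orthogonal output. An exact single-component solver yields the ratio $O(\min\{\sqrt p,\,1+r/p\})$, and the ratio $O(n^{1/3})$ is achievable in polynomial time for all $p$ and $r$.
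The hardness comes from exactness: for fixed $p$, any fixed tolerance in the orthogonality constraint permits a constant ratio. We show that removing this tolerance costs a factor $\sqrt p$ of the variance in the worst case, up to logarithmic factors. The main tool is a new packing inequality for exactly orthogonal sparse vectors.
\end{abstract}

\section{Introduction}

Principal component analysis summarizes a data set by a few orthogonal directions of large variance. Sparse principal component analysis (SPCA) \cite{zou,daspremont} lets each direction involve only $p$ of the $n$ variables, so that it can be interpreted.

For one component the problem is well studied. Branch-and-bound solves moderate instances to certified optimality \cite{berk}. Chan, Papailiopoulos and Rubinstein \cite{chan} give a polynomial-time $n^{1/3}$-approximation. They also prove NP-hardness within some factor $1+\eps$, and hardness within every constant under the Small-Set Expansion Hypothesis.

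Most applications need several components. Deflation \cite{mackey} computes them one after another and generally loses orthogonality. Cheng and Hu \cite{chenghu} repair this defect: their algorithm GS-SPCA finds, at each stage, an optimal sparse vector orthogonal to the earlier ones. They observe that optimal stages need not form an optimal family. They pose as an open problem the design of exact or approximate methods for the \emph{jointly} optimal components.

Guarantees for the joint problem are known when the supports must be disjoint \cite{asteris,delpia} or identical \cite{delpia,dey}. For arbitrary supports, Cory-Wright and Pauphilet \cite{corywright} develop relaxations and rounding schemes whose quality is measured instance by instance. Del Pia and Zhou \cite{delpiazhou} prove weak NP-hardness for two components and rank two, and give a fully polynomial-time approximation scheme when both the rank and the number of components are fixed. For general covariance matrices and a growing number of components, we know of no earlier worst-case ratio beyond elementary ones such as $p$, $n/p$ and $n/r$. We also know of no NP-hardness of approximation beyond the factor $1+\eps$ inherited from one component.

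This leaves a basic question. If one component can be optimized exactly, how well can many be optimized jointly? We show that a constant fraction of the joint optimum is attainable when $r=O(p)$. For unrestricted $r$ the loss is polynomial in $p$, and NP-hardness shows that such a loss is unavoidable.

Our \textbf{contributions} are the following.
\begin{enumerate}
\item \textbf{NP-hardness within a power of the sparsity (Section~\ref{sec:hard}).}
For every large fixed $p$, the joint optimum is NP-hard to approximate within $p^c$. In particular, no constant ratio is possible unless $\mathrm P=\mathrm{NP}$. If $p$ may grow, the ratio $2^{(\log n)^{1-\eps}}$ is impossible unless NP has quasi-polynomial-time algorithms (Theorem~\ref{thm:hard}).

\item \textbf{Approximation algorithms with exact orthogonality (Section~\ref{sec:alg}).}
We replace the orthogonality constraint of each stage by a spectral barrier and restore orthogonality at the end. With an exact single-component solver, the ratio is $O(\min\{\sqrt p,1+r/p\})$ (Theorem~\ref{thm:oracle}). Without one, we obtain $O(n^{1/3})$ in polynomial time, which extends the ratio of \cite{chan} to any number of components (Theorem~\ref{thm:poly}).

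\item \textbf{A packing theorem and the price of exact orthogonality (Section~\ref{sec:pack}).}
We prove an inequality that holds for exactly orthogonal sparse vectors and fails for nearly orthogonal ones (Theorem~\ref{thm:pack}). It drives the hardness proof. It also shows that the worst gap of the natural convex relaxation is $\sqrt p$, up to a factor $O(\log^4p)$ (Theorem~\ref{thm:gap}).

\item \textbf{A polynomial loss for stage-wise optimization (Section~\ref{sec:problem}).}
We give explicit matrices on which stage-wise optimal components lose a factor $\Omega(p^{1/6})$, however ties are broken (Proposition~\ref{prop:seq}).
\end{enumerate}

\section{Notation}

Throughout, $Q\in\R^{n\times n}$ is symmetric positive semi-definite and $1\le p,r\le n$. The $i$-th entry of a vector $x$ is $x[i]$, and $x$ is \emph{$p$-sparse} if $\|x\|_0\le p$. For $B\subseteq[n]=\{1,\dots,n\}$, the vector $x|_B$ and the matrix $W_B$ are obtained by zeroing all entries outside $B$ and $B\times B$, respectively. We write $\ip QW=\tr(QW)$ and $\|W\|_1=\sum_{i,j}|W_{ij}|$. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$.

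For a random vector $v$ and a random variable $\mu\ge0$ such that $v=0$ whenever $\mu=0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\E\,\frac{\|v\|_2^2}{\mu}\ \ge\ \frac{\|\E v\|_2^2}{\E\mu},\qquad\text{with the convention }0/0=0 .
\end{equation}

The algorithms treat arithmetic, square roots and symmetric eigendecompositions as exact operations. The hardness results hold in the Turing model, for rational $Q$.

\section{Jointly Optimal Sparse Principal Component Analysis}\label{sec:problem}

\begin{definition}[Joint SPCA]
A \emph{solution} is an orthonormal family of $p$-sparse vectors $x_1,\dots,x_r\in\R^n$. Its \emph{variance} is $\sum_t x_t^\top Qx_t$. The largest variance of a solution is $\OPT=\OPT(Q,p,r)$.
\end{definition}

We use two convex relaxations. For a set $\mathcal A$ of nonzero vectors, let $\mathcal K(\mathcal A)$ be the cone of nonnegative combinations of the matrices $aa^\top$ with $a\in\mathcal A$. Let $\mathcal A_p$ be the set of nonzero $p$-sparse vectors, and define
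\begin{align}
\REL&=\max\{\ip QW:\ W\in\mathcal K(\mathcal A_p),\ W\preceq I,\ \tr W\le r\},\label{eq:rel}\\
\SDP&=\max\{\ip QW:\ 0\preceq W\preceq I,\ \tr W\le r,\ \|W\|_1\le rp\}.\label{eq:sdp}
\end{align}
Then $\OPT\le\REL\le\SDP$, because $\sum_tx_tx_t^\top$ is feasible for \eqref{eq:rel} and $\|aa^\top\|_1\le p\|a\|_2^2$ for $a\in\mathcal A_p$. Modelling orthogonality by $W\preceq I$ follows \cite{vu,corywright}, and \eqref{eq:sdp} is a constrained form of the relaxation in \cite{vu}.

Two simple solutions will be useful. A partition of $[n]$ into blocks of size at most $p$ defines a \emph{block solution}: diagonalize each diagonal block of $Q$ and keep the $r$ eigenvectors with the largest eigenvalues. The partition into singletons gives the \emph{coordinate solution}.

\begin{proposition}\label{prop:simple}
The coordinate solution has variance at least $\max\{r/n,1/p\}\cdot\REL$. A block solution with $h$ blocks has variance at least $\REL/h$.
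\end{proposition}

\begin{proof}
The $r$ largest diagonal entries sum to at least $(r/n)\tr Q\ge(r/n)\REL$. For $a\in\mathcal A_p$ we have $a^\top Qa\le p\sum_iQ_{ii}a[i]^2$. So every $W$ feasible for \eqref{eq:rel} has $\ip QW\le p\sum_iQ_{ii}W_{ii}$, where $0\le W_{ii}\le1$ and $\sum_iW_{ii}\le r$. The last claim follows from $Q\preceq h\sum_BQ_B$ and $\REL\le\sum_{i\le r}\lambda_i(Q)$.
\end{proof}

Call $x_1,x_2,\dots$ \emph{stage-wise optimal} if each $x_t$ maximizes $x^\top Qx$ over the $p$-sparse unit vectors orthogonal to $x_1,\dots,x_{t-1}$. These are the sequences computed in \cite{chenghu}. To show that they can be far from jointly optimal, we use a classical subspace that is far from all sparse vectors. It is needed again in Section~\ref{sec:hard}.

\begin{lemma}\label{lem:flat}
Let $q$ be a power of $4$. There are $\sqrt q$ explicit orthonormal vectors in $\{\pm q^{-1/2}\}^q$ such that the orthogonal projector $\Pi$ onto their span satisfies
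\[
\|\Pi x\|_2^2\le\sqrt{3/q}\;\|x\|_1\|x\|_2\qquad\text{for all }x\in\R^q .
\]
\end{lemma}

\begin{proof}
Take the normalized additive characters of $\F_{\sqrt q}^2$ with frequencies $(y,y^3)$, $y\in\F_{\sqrt q}$. If $y\ne y'$, then $y+y'$ and $y^3+y'^3$ determine $yy'$, and hence $\{y,y'\}$. So four frequencies sum to zero only if they are equal in pairs. Expanding the fourth power gives $\|\psi\|_4^4\le3/q$ for every unit vector $\psi$ in the span. By H\"older's inequality,
$\ip\psi x^2\le\|\psi\|_4^2\|x\|_{4/3}^2\le\sqrt{3/q}\,\|x\|_1\|x\|_2$.
\end{proof}

\begin{proposition}\label{prop:seq}
Let $p\ge64$ be a power of $64$, $n=p^2$ and $r=p^{3/2}$. There is a matrix $Q$ with $\OPT\ge r$ on which every stage-wise optimal sequence of at most $r$ vectors has total variance at most $4p^{-1/6}r$.
\end{proposition}

\begin{proof}
Identify $\R^n=\R^p\otimes\R^p$ with the $p\times p$ matrices, and let $d=p^{1/3}$. Let $C\subseteq\R^p$ consist of the vectors $(f(1),\dots,f(p))$ for polynomials $f$ of degree less than $d$, and let $\Pi'$ project onto $C$. A nonzero vector of $C$ has more than $p/2$ nonzero entries, and a nonzero vector of $C^\perp$ has more than $d$. With $\Pi$ from Lemma~\ref{lem:flat} for $q=p$, put
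\[
Q=2\,\Pi'\otimes I+(I-\Pi')\otimes\Pi .
\]
Since $Q\succeq I\otimes\Pi$, placing each of the $\sqrt p$ vectors of the lemma in each of the $p$ rows shows that $\OPT\ge r$.

The top eigenspace of $Q$ consists of the matrices with all columns in $C$. It has dimension $dp$, and its nonzero $p$-sparse elements are exactly those with one nonzero column. By induction, the first $dp$ stages choose such elements, so they span this eigenspace. Every later component $x$ has all its columns in $C^\perp$, and therefore has at most $p/d$ nonzero columns. Applying Lemma~\ref{lem:flat} to each row gives $x^\top Qx\le\sqrt{3/d}$. The total is at most $2dp+r\sqrt{3/d}=(2+\sqrt3)p^{-1/6}r$.
\end{proof}

\section{A Barrier Algorithm for Joint SPCA}\label{sec:alg}

In Proposition~\ref{prop:seq}, a few early components exclude many good later ones. We avoid this by penalizing directions that are already in use instead of forbidding them. Exact orthogonality is restored afterwards.

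\subsection{Selecting Components under a Spectral Barrier}

Algorithm~\ref{alg:barrier} uses the upper barrier of Batson, Spielman and Srivastava \cite{bss}, in a form close to that used for column selection by Youssef \cite{youssef}. For $m\le n$, define
\[
\Phi(u,A)=\tr\big((uI-A)^{-1}\big)-\frac{n-m}{u}.
\]
If $0\preceq A\prec uI$ and $A$ has rank at most $m$, then $\Phi(u,A)=\sum_{i\le m}(u-\lambda_i(A))^{-1}$.

\begin{algorithm}[ht]
\caption{$\textsc{Barrier}(Q,\mathcal A,m)$}
\label{alg:barrier}
\begin{algorithmic}[1]
\REQUIRE Matrix $Q$, a set $\mathcal A$ of nonzero vectors, an integer $1\le m\le n$.
\ENSURE Multiples $z_1,\dots,z_m$ of vectors in $\mathcal A$ (all zero if $\mathcal A$ is empty).
\STATE $A\gets0$, $u\gets1$.
\FOR{$t=1$ to $m$}
\STATE $u'\gets u+1/m$, \ $R\gets(u'I-A)^{-1}$, \ $\Delta\gets\Phi(u,A)-\Phi(u',A)$, \ $C\gets R+R^2/\Delta$.
\STATE \textbf{Selection:} find $a\in\mathcal A$ maximizing $a^\top Qa/a^\top Ca$, and rescale it so that $a^\top Ca=1$.
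\STATE $z_t\gets a/\sqrt2$, \ $A\gets A+aa^\top$, \ $u\gets u'$.
\ENDFOR
\STATE \textbf{Return} $z_1,\dots,z_m$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:barrier}
The output satisfies $\sum_tz_tz_t^\top\preceq I$. For every nonzero $W\in\mathcal K(\mathcal A)$ with $W\preceq I$ and $\tr W\le m$, it also satisfies
\[
\sum_tz_t^\top Qz_t\ge\tfrac14\ip QW .
\]
Both statements remain true if each selection only attains the ratio $\ip QW/\ip CW$.
\end{lemma}

\begin{proof}
We claim that $A\prec uI$ and $\Phi(u,A)=m$ hold throughout. They hold initially. In each iteration, $1-a^\top Ra=a^\top R^2a/\Delta>0$, so $A+aa^\top\prec u'I$. The Sherman--Morrison formula gives
\[
\Phi(u',A+aa^\top)=\Phi(u',A)+\frac{a^\top R^2a}{1-a^\top Ra}=\Phi(u',A)+\Delta=m .
\]
At the end $u=2$, so $\sum_tz_tz_t^\top=A/2\preceq I$.

In each iteration, $\sum_{i\le m}\lambda_i(R)=\Phi(u',A)\le m$ and $\Delta\ge\frac1m\sum_{i\le m}\lambda_i(R)^2$. Since $0\preceq W\preceq I$ and $\tr W\le m$, it follows that $\ip CW\le2m$. Since $W\in\mathcal K(\mathcal A)$, some $a\in\mathcal A$ has ratio at least $\ip QW/\ip CW$. Hence $z_t^\top Qz_t\ge\ip QW/(4m)$ for every $t$.
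\end{proof}

\begin{remark}[Implementation and certification]
For $\mathcal A=\mathcal A_p$, the selection can be made by enumerating the $\binom np$ supports, as in GS-SPCA. It can also be made to any accuracy by bisection on the ratio $\theta$. Each test is then a single-component SPCA instance for $Q-\theta C$, shifted by a multiple of $I$, to which the solver of \cite{berk} applies. With $m=r$ and exact selections, the number $4\sum_tz_t^\top Qz_t$ is a certified upper bound on $\OPT$.
\end{remark}

\subsection{Restoring Exact Orthogonality}

We use two procedures. The first, \textsc{Separate}, runs $\textsc{Barrier}(Q,\mathcal A_p,r)$ and then makes the supports disjoint, as in randomized rounding for allocation problems \cite{feigewelfare}. Let $d_i$ be the number of vectors $z_t$ with $z_t[i]\ne0$. Each coordinate with $1\le d_i\le\sqrt p$ is given to a uniformly random one of these vectors. Let $B_t$ be the set given to $z_t$. \textsc{Separate} returns the block solution for the nonempty sets $B_t$ and the remaining singletons.

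The second, Algorithm~\ref{alg:dilate}, lets the supports overlap. It reserves $r$ coordinates and uses them to cancel the inner products, by the classical dilation of a contraction to an isometry \cite{halmos}.

\begin{algorithm}[ht]
\caption{\textsc{Dilate}}
\label{alg:dilate}
\begin{algorithmic}[1]
\REQUIRE Matrix $Q$, sparsity $p\ge3$, number of components $r\le n/2$.
\ENSURE Orthonormal $p$-sparse vectors $x_1,\dots,x_r$.
\STATE Set $h\gets\lceil r/\lfloor p/2\rfloor\rceil$. Draw a uniformly random $r$-subset of $[n]$ and split it into sets $T_1,\dots,T_h$ of sizes $m_g\in\{\lfloor r/h\rfloor,\lceil r/h\rceil\}$.
\STATE Put each other coordinate into one of $B_1,\dots,B_h$, independently and uniformly.
\FOR{$g=1$ to $h$}
\STATE Let $\mathcal A$ be the set of nonzero $\lceil p/2\rceil$-sparse vectors supported in $B_g$.
\STATE Let $Z\in\R^{n\times m_g}$ have the output of $\textsc{Barrier}(Q,\mathcal A,m_g)$ as its columns.
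\STATE Let $Y\in\R^{n\times m_g}$ equal $(I-Z^\top Z)^{1/2}$ on the rows in $T_g$ and zero elsewhere.
\STATE Let $X_g$ be whichever of $Z+Y$ and $Z-Y$ has the larger variance.
\ENDFOR
\STATE \textbf{Return} the columns of $X_1,\dots,X_h$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:oracle}
Take the best of the coordinate solution, \textsc{Separate}, and (when it applies) \textsc{Dilate}. This uses at most $2r$ selections and gives a solution of expected variance
\[
\Omega\!\left(\frac{\REL}{\min\{\sqrt p,\ 1+r/p\}}\right).
\]
For fixed $p$, the running time is polynomial.
\end{theorem}

\begin{proof}
\textbf{The ratio $\sqrt p$:}
Let $V$ be the variance returned by \textsc{Separate}. Let $H=\{i:d_i>\sqrt p\}$, and let $L=[n]\setminus H$. Since $\sum_id_i\le rp$, we have $|H|\le r\sqrt p$. The coordinates of $H$ are singleton blocks and $\sum_tz_tz_t^\top\preceq I$, so
\[
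\sum_t(z_t|_H)^\top Q(z_t|_H)\le\tr Q_H\le\sqrt p\,V .
\]
Define $y_t[i]=d_iz_t[i]$ for $i\in B_t$, and $y_t[i]=0$ otherwise. Then $\E y_t=z_t|_L$ and $\E\|y_t\|_2^2\le\sqrt p$. By \eqref{eq:cs} with $v=Q^{1/2}y_t$ and $\mu=\|y_t\|_2^2$,
\[
\E V\ge\sum_t\E\lambda_1(Q_{B_t})\ge\frac1{\sqrt p}\sum_t(z_t|_L)^\top Q(z_t|_L).
\]
Hence $\sum_tz_t^\top Qz_t\le4\sqrt p\,\E V$, and Lemma~\ref{lem:barrier} gives $\E V\ge\REL/(16\sqrt p)$.

\textbf{The ratio $1+r/p$:}
If $p\le2$ or $r>n/2$, Proposition~\ref{prop:simple} gives the ratio $2$. Otherwise consider \textsc{Dilate}. We have $h\le1+3r/p$ and $r/(2h)\le m_g\le\lfloor p/2\rfloor$. The matrices $Z$ and $Y$ occupy disjoint rows, so $X_g^\top X_g=I$, and each column of $X_g$ is $p$-sparse. Different groups use disjoint coordinates. Thus the output is a solution. The choice of sign ensures $\tr(X_g^\top QX_g)\ge\tr(Z^\top QZ)$.

Each coordinate lies in $B_g$ with the same probability, which is between $1/(2h)$ and $1/h$. Applying \eqref{eq:cs} to $v=Q^{1/2}I_{B_g}W^{1/2}$ shows that, for every fixed $W\succeq0$ and every random $\mu>0$,
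\begin{equation}\label{eq:group}
\E\,\frac{\ip Q{W_{B_g}}}{\mu}\ge\frac{\ip QW}{4h^2\,\E\mu}.
\end{equation}

Let $W=\sum_aaa^\top$ be optimal for \eqref{eq:rel}, with each $a$ being $p$-sparse. For each $a$, fix a $p$-set containing its support, and restrict $a$ to a random $\lceil p/2\rceil$-subset of it. Let $W'$ be the expected sum of the resulting outer products. Then $W'=\alpha W+\beta\diag(W)$ with $\alpha,\beta\ge0$ and $\alpha+\beta\le1$, so $W'\preceq I$ and $\tr W'\le r$. Jensen's inequality gives $W'\succeq W/4$.

Put $\mu=1+\tr(W'_{B_g})/m_g$, so that $\E\mu\le3$. The matrix $W'_{B_g}/\mu$ is zero or satisfies the hypotheses of Lemma~\ref{lem:barrier} for group $g$. By \eqref{eq:group}, each of the $h$ groups has expected variance $\Omega(\REL/h^2)$.
\end{proof}

\begin{remark}[Approximate orthogonality is easier]\label{rem:approx}
Fix $\eta\in(0,1]$ and $p\ge3$. Suppose that the $r$ unit $p$-sparse columns of $X$ need only satisfy $\|X^\top X-I\|_{\mathrm{op}}\le\eta$. Then the variance is at most $(1+\eta)\REL$, since $XX^\top/(1+\eta)$ is feasible for \eqref{eq:rel}. Conversely, expected variance $\Omega(\eta\,\REL)$ is attained for every $r$. For $r>n/2$, use the coordinate solution. Otherwise run lines 1--5 of \textsc{Dilate} with $h=1$, write $T_1=\{i_1,\dots,i_r\}$, and take the better sign in
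\[
x_t=\sqrt\eta\,z_t\pm(1-\eta\|z_t\|_2^2)^{1/2}\,e_{i_t}.
\]
Here $X^\top X-I=\eta(Z^\top Z-\diag(Z^\top Z))$ has norm at most $\eta$, and the variance bound follows as above. So the relaxed problem has an $O(1/\eta)$-approximation, in polynomial time for fixed $p$.
\end{remark}

\subsection{A Polynomial-Time Algorithm via Semidefinite Programming}

For large $p$, exact selection is NP-hard. We replace it by a selection guided by \eqref{eq:sdp}. The vectors in the next lemma are randomized versions of the truncated columns used in \cite{chan}.

\begin{lemma}\label{lem:star}
Let $0\preceq W\preceq I$ and let $k\ge1$ be an integer. There are a set $\mathcal A$ of nonzero $(k+1)$-sparse vectors, supported in $\{i:W_{ii}>0\}$, and a matrix $S\in\mathcal K(\mathcal A)$ with
\[
W\preceq2\sqrt k\,S,\qquad S\preceq5I,\qquad\tr S\le2\|W\|_1/k+3\tr W .
\]
If $S\neq0$, then for any $C\succ0$ one can find in polynomial time some $a\in\mathcal A$ with $a^\top Qa/a^\top Ca\ge\ip QS/\ip CS$.
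\end{lemma}

\begin{proof}
See Appendix~\ref{app:star}.
\end{proof}

\begin{theorem}\label{thm:poly}
Let $M=\max\{p,r\}$. A randomized polynomial-time algorithm returns a solution of expected variance
\[
\Omega\!\left(\frac{\OPT}{\min\{\sqrt M,\ n/M\}}\right)\ \ge\ \Omega\big(n^{-1/3}\,\OPT\big).
\]
\end{theorem}

\begin{proof}
Proposition~\ref{prop:simple} gives the ratios $n/r$, $\lceil n/p\rceil$ and $p$. It remains to obtain $O(\sqrt M)$ when $p\ge\max\{3,\sqrt r\}$ and $r\le n/2$.

Compute a feasible $W$ for \eqref{eq:sdp} with $\ip QW\ge\SDP/2$. Run \textsc{Dilate} with the following change. In group $g$, use the set $\mathcal A$, the matrix $S$ and the selection rule that Lemma~\ref{lem:star} provides for $W_{B_g}$ and $k=\lceil p/(4h)\rceil$; if $S=0$, take $Z=0$. The output is a solution because $k+1\le\lceil p/2\rceil$.

We have $\E\tr W_{B_g}\le r/h$ and $\E\|W_{B_g}\|_1\le r/h+rp/h^2$. Hence $\E\tr S\le13r/h$, and $\mu=5+\tr S/m_g$ has $\E\mu\le31$. Lemma~\ref{lem:barrier}, applied to $S/\mu$, shows that group $g$ has variance at least $\ip Q{W_{B_g}}/(8\sqrt k\,\mu)$. By \eqref{eq:group}, the expected total is $\Omega(\SDP/(h\sqrt k))$. Finally, $h\sqrt k\le h+\sqrt{hp}=O(\sqrt M)$, since $h\le1+3r/p$ and $p\ge\sqrt r$.
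\end{proof}

\section{Packing Theorem for Orthogonal Sparse Vectors}\label{sec:pack}

By Remark~\ref{rem:approx}, a lower bound must use a property that nearly orthogonal vectors lack. The property is this. If $P=\sum_tx_tx_t^\top$ comes from a solution, then $P$ is a sparse matrix and $I-P=(I-P)^2$. So $I-P$, like $P$, is a sum of outer products of vectors that are sparse on average.

A \emph{line system} on a set $\mathcal C\subseteq[n]$ of \emph{points} is a family of subsets of $\mathcal C$, called \emph{lines}. Its \emph{girth} is the length of a shortest cycle in the bipartite point--line incidence graph. A \emph{signing} assigns to each line $\ell$ a vector $\sigma_\ell\in\R^n$ with entries $\pm1$ on $\ell$ and $0$ elsewhere.

\begin{theorem}[Packing inequality]\label{thm:pack}
Let $p\ge2$ and $k\ge1$ be integers. Consider a line system on $\mathcal C$ of girth greater than $80k^2$, in which each line has at most $p$ points and each point lies on at most $\Lambda\le p$ lines. Then, for every signing and all orthonormal $p$-sparse vectors $x_1,\dots,x_r\in\R^n$,
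\[
\sum_\ell\sum_{t=1}^r\ip{\sigma_\ell}{x_t}^2\ \le\ \Lambda r+K\,(|\mathcal C|+r),\qquad K=2400\,k^4(2p^2)^{1/k}.
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:pack}.
\end{proof}

Coordinate vectors can attain the term $\Lambda r$, and the normalized sign vectors of disjoint lines can attain the term $|\mathcal C|$. The theorem says that overlapping supports gain at most about a factor $K$ over these two choices. This holds even if the vectors use arbitrarily many coordinates outside $\mathcal C$. Suitable line systems can be built explicitly, by an argument in the style of Margulis \cite{margulis}.

\begin{lemma}\label{lem:lines}
Let $q$ be a prime power, $\Lambda\le q$ and $G\ge2$. In time $q^{O(G)}$ one can construct a line system on $q^{4G}$ points, of girth greater than $2G$, whose lines form $\Lambda$ \emph{classes}. Each class partitions the points into lines of size $q$.
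\end{lemma}

\begin{proof}
The points are the $2\times2$ matrices over $\F_q[\xi]/(\xi^{G+1})$ that are congruent to $I$ modulo $\xi$. They form a group. For $\Lambda$ distinct elements $\beta\in\F_q$, let $N_\beta=(1,\beta)^\top(\beta,-1)$. Since $N_\beta^2=0$, the set $H_\beta=\{I+y\xi N_\beta:y\in\F_q\}$ is a subgroup of order $q$. Class $\beta$ consists of its left cosets.

A cycle of length $2j$ gives a relation $\prod_{i=1}^j(I+y_i\xi N_{\beta_i})=I$ with $y_i\ne0$ and $\beta_i\ne\beta_{i+1}$. The coefficient of $\xi^j$ on the left is
\[
y_1\cdots y_j\prod_{i<j}(\beta_i-\beta_{i+1})\cdot(1,\beta_1)^\top(\beta_j,-1)\ne0 .
\]
Therefore $j>G$.
\end{proof}

As a first application, the factor $\sqrt p$ in Theorem~\ref{thm:oracle} is essentially optimal relative to $\REL$. This remains true if the orthogonal components may be polynomially denser.

\begin{theorem}[Price of exact orthogonality]\label{thm:gap}
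Every instance has $\REL\le16\sqrt p\cdot\OPT$. Conversely, for every fixed integer $b\ge1$ and every $p\ge4$, there are $Q\neq0$ and $r$ with
\[
\REL(Q,p,r)\ \ge\ \Omega\!\left(\frac{\sqrt p}{\log^4p}\right)\OPT(Q,p^b,r).
\]
\end{theorem}

\begin{proof}
The first claim was shown in the proof of Theorem~\ref{thm:oracle}. For the second, let $q$ be the largest power of $4$ not exceeding $p$, and let $k=\lceil b\log_2p\rceil$. Take the system of Lemma~\ref{lem:lines} with $\Lambda=\sqrt q$ and $G=40k^2$. It has $n=q^{4G}$ points and $r=n/\sqrt q$ lines.

Marcus, Spielman and Srivastava \cite{mss} proved that every $(\Lambda,q)$-biregular bipartite graph has an edge signing whose signed adjacency matrix has norm at most $\sqrt{\Lambda-1}+\sqrt{q-1}$. For such a signing, $Q=q^{-1}\sum_\ell\sigma_\ell\sigma_\ell^\top$ satisfies $Q\preceq4I$ and $\tr Q=r$. So $Q/4$ is feasible for \eqref{eq:rel}, and $\REL\ge\tr(Q^2)/4\ge r/4$. Theorem~\ref{thm:pack}, with sparsity $p^b$ and $K=O(\log^4p)$, gives
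\[
\OPT(Q,p^b,r)\le\frac{\Lambda r+2Kn}{q}=\frac{(1+2K)\,r}{\sqrt q}.\qedhere
\]
\end{proof}

By Remark~\ref{rem:approx}, the same bounds describe, up to constants, the worst ratio between the nearly orthogonal optimum for fixed $\eta$ and the exactly orthogonal optimum.

\section{Hardness of Joint SPCA via Label Cover}\label{sec:hard}

\begin{theorem}\label{thm:hard}
There are absolute constants $c>0$ and $p_0$ with the following properties.
\begin{enumerate}
\item For every fixed $p\ge p_0$, it is NP-hard to distinguish $\OPT(Q,p,r)\ge r$ from $\OPT(Q,p,r)<p^{-c}r$, given $r$ and a rational positive semi-definite $Q$.
\item If $p$ is part of the input, then for no $\eps>0$ can $\OPT$ be approximated within $2^{(\log n)^{1-\eps}}$ in polynomial time, unless every problem in NP has a quasi-polynomial-time algorithm.
\end{enumerate}
\end{theorem}

The reduction gives each variable of a constraint system its own line system, with one class for each label. Many orthogonal components can share a line. By the packing inequality, however, a solution can make substantial use of only a few classes' worth of lines. So a good solution assigns a short list of labels to each variable, and these lists must satisfy many constraints.

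\subsection{Construction of the Covariance Matrix}

\paragraph{Label Cover.}
Consider 3-CNF formulas in which each clause has three distinct variables and each variable occurs in five clauses. For some $\eps_0>0$, it is NP-hard to distinguish satisfiable formulas (the YES case) from those in which every assignment violates an $\eps_0$ fraction of the clauses (the NO case) \cite{feige}.

For an integer $\nu$, let $U$ be the set of $\nu$-tuples of clauses and $V$ the set of $\nu$-tuples of variables. Join $u\in U$ to $v\in V$ if $v_i$ occurs in $u_i$ for all $i$. The degrees are $3^\nu$ in $U$ and $5^\nu$ in $V$. A label of $u$ is one of the $7^\nu$ tuples $\alpha$ of satisfying assignments to its clauses. A label of $v$ is a string $\beta\in\{0,1\}^\nu$. The edge $uv$ is satisfied if the restriction $\pi_{uv}(\alpha)$ equals $\beta$. In the YES case, some labeling satisfies all edges. In the NO case, every labeling satisfies at most a $\kappa^\nu$ fraction of them, where $\kappa<1$ is an absolute constant \cite{raz}.

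Let $m$ be a sufficiently large integer, and set
\[
\gamma=2^{-m},\qquad s=\gamma^{-2},\qquad\nu=a_1m,\qquad\Lambda=2^\nu .
\]
The integer $a_1$ is an absolute constant, fixed by the first of the following two lemmas. Both are proved in Appendix~\ref{app:pcp}.

\begin{lemma}\label{lem:popular}
For a suitable $a_1$, the following holds in the NO case. Let $f:V\times\{0,1\}^\nu\to[0,1]$ satisfy $\sum_\beta f(v,\beta)\le\gamma^{-10}$ for every $v$. Call $(u,\alpha)$ \emph{popular} if $\E_v f(v,\pi_{uv}(\alpha))>\gamma^3$, where $v$ is a uniformly random neighbor of $u$. Then at most $\gamma|U|$ pairs are popular.
\end{lemma}

\begin{lemma}\label{lem:sampler}
There is an integer $b=2^{O(m)}$, depending only on $m$, with the following property. For every $N$, one can construct in time polynomial in $Nb$ a list $\Omega$ of $Nb$ tuples in $[N]^s$ such that:
\begin{enumerate}
\item each element of $[N]$ occurs exactly $sb$ times in total;
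\item if $A\subseteq[N]$ and $|A|\le\gamma^3N$, then at most $\gamma7^{-\nu}|\Omega|$ tuples have $\gamma s$ or more entries in $A$.
\end{enumerate}
\end{lemma}

\paragraph{Coordinates.}
Let $B=35^\nu sb=2^{O(m)}$. Choose an absolute integer constant $a_2$ large enough for the inequality in
\begin{equation}\label{eq:param}
q=4^{a_2m}\ge(\Lambda B/\gamma)^8,\qquad\bar p=\gamma^{-3}q,\qquad k=4a_2+7 .
\end{equation}
Then $(2\bar p^2)^{1/k}\le\gamma^{-1}$. So for large $m$, Theorem~\ref{thm:pack} holds for sparsity $\bar p$ with $K\le\gamma^{-2}$.

Take the line system of Lemma~\ref{lem:lines} with $G=40k^2$, and index its classes by $\beta\in\{0,1\}^\nu$. Each class has $F=q^{4G-1}$ lines. The coordinates of our instance are the points of $|V|$ disjoint copies of this system, so $n=|V|Fq$. Write $\ell(v,\beta,i)$ for the $i$-th line of class $\beta$ in copy $v$. On each line $\ell$, place the $\sqrt q$ orthonormal vectors of Lemma~\ref{lem:flat}. We call them the \emph{ports} of $\ell$, and write $\Pi_\ell$ for the projector onto their span.

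\paragraph{Candidates.}
Apply Lemma~\ref{lem:sampler} to the set $[3^\nu]\times[F]$. A \emph{candidate} is a triple $(u,\alpha,\omega)$, where $u\in U$, $\alpha$ is a label of $u$, and $\omega$ is a member of the list $\Omega$. Each entry $(e,i)$ of $\omega$ requests the line $\ell(v,\pi_{uv}(\alpha),i)$, where $v$ is the $e$-th neighbor of $u$. A line receives at most $5^\nu7^\nu sb=B\le\sqrt q$ requests, so we can give each request its own port.

We identify a candidate with the vector $w=s^{-1/2}\sum\varphi$, where the sum is over its $s$ ports. The lines that one candidate requests in one copy belong to the same class, so they are equal or disjoint. Hence $w$ is an $sq$-sparse unit vector. Define
\[
Q=\sum_{\text{candidates }w}ww^\top,\qquad r=|U|\,|\Omega|=|V|\,5^\nu Fb\le n .
\]
The entries of $Q$ are integer multiples of $1/(sq)$.

\subsection{Completeness and Soundness}

\begin{theorem}\label{thm:reduction}
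In the YES case, $\OPT(Q,sq,r)\ge r$. In the NO case, $\OPT(Q,\bar p,r)\le15\gamma r$.
\end{theorem}

\begin{proof}
\textbf{Completeness:}
Fix a labeling $(\alpha_u),(\beta_v)$ that satisfies all edges, and take the $r$ candidates $(u,\alpha_u,\omega)$. In copy $v$ they use only lines of class $\beta_v$, and these lines are disjoint. So all their ports are mutually orthogonal. The $r$ candidates are therefore orthonormal, and each has $w^\top Qw\ge1$.

\textbf{Few lines are used:}
Now assume the NO case, and let $x_1,\dots,x_r$ be orthonormal and $\bar p$-sparse. Call a line $\ell$ \emph{open} if $\|x_t|_\ell\|_1^2\ge\gamma^7q$ for some $t$, and \emph{closed} otherwise. Call a copy \emph{crowded} if it has more than $\gamma^{-10}F$ open lines, and let $h$ be the number of crowded copies.

Apply Theorem~\ref{thm:pack} to the union of the crowded copies. Sign each open line according to a vector $x_t$ that makes it open, and the other lines arbitrarily. This gives
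\[
\gamma^{-3}Fqh\le\Lambda r+\gamma^{-2}(Fqh+r),\qquad\text{and hence}\qquad Fqh\le2\Lambda r .
\]
By \eqref{eq:param}, the number of candidates with a port in a crowded copy is at most
\begin{equation}\label{eq:crowded}
h\Lambda FB\le2\Lambda^2Br/q\le\gamma r .
\end{equation}

\textbf{Few candidates have many open lines:}
Call a candidate \emph{exceptional} if at least $\gamma s$ of its ports lie on open lines, and \emph{ordinary} otherwise. Let $f(v,\beta)$ be the fraction of open lines in class $\beta$ of copy $v$ if that copy is not crowded, and $0$ if it is. Then $\sum_\beta f(v,\beta)\le\gamma^{-10}$. By Lemma~\ref{lem:popular}, at most $\gamma|U||\Omega|=\gamma r$ candidates have a popular pair $(u,\alpha)$.

Fix a pair that is not popular. The entries $(e,i)$ that request an open line in an uncrowded copy form at most a $\gamma^3$ fraction of $[3^\nu]\times[F]$. By Lemma~\ref{lem:sampler}, at most $\gamma7^{-\nu}|\Omega|$ tuples contain $\gamma s$ or more such entries. Summing over at most $7^\nu|U|$ pairs gives at most $\gamma r$ further candidates.

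Together with \eqref{eq:crowded}, this shows that at most $3\gamma r$ candidates are exceptional. By Bessel's inequality,
\begin{equation}\label{eq:exceptional}
\sum_{w\text{ exceptional}}\ \sum_t\ip w{x_t}^2\le3\gamma r .
\end{equation}

\textbf{Ordinary candidates contribute little:}
Fix $x=x_t$. While some line contains more than $\sqrt{\bar p}$ unassigned coordinates of the support of $x$, assign all of them to that line. At most $\sqrt{\bar p}$ lines receive coordinates. Write $x|_\ell=x'_\ell+x''_\ell$, where $x'_\ell$ is the restriction of $x$ to the coordinates assigned to $\ell$. The vectors $x'_\ell$ have disjoint supports. Two lines share at most one point, so each $x''_\ell$ has at most $2\sqrt{\bar p}$ nonzero entries.

For an ordinary candidate $w$, split $\sqrt s\,\ip wx$ into three sums over its ports $\varphi$, where $\ell$ denotes the line of $\varphi$. The first has the terms $\ip\varphi{x'_\ell}$ with $\ell$ open, the second has those with $\ell$ closed, and the third has all the terms $\ip\varphi{x''_\ell}$. The first sum has fewer than $\gamma s$ terms, and the others have at most $s$. Each port belongs to at most one candidate. So the Cauchy--Schwarz inequality gives
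\begin{equation}\label{eq:three}
\sum_{w\text{ ordinary}}\ip wx^2\le3\Big(\gamma\sum_\ell\|x'_\ell\|_2^2+\sum_{\ell\text{ closed}}\|\Pi_\ell x'_\ell\|_2^2+\sum_\ell\|\Pi_\ell x''_\ell\|_2^2\Big).
\end{equation}

The first term in parentheses is at most $\gamma$. For the second, note that
\[
\sum_{\ell\text{ closed}}\|x'_\ell\|_1^2\le\sqrt{\gamma^7q}\;\|x\|_1\le\sqrt{\gamma^7q\bar p}=\gamma^2q .
\]
By Lemma~\ref{lem:flat} and the Cauchy--Schwarz inequality, the second term is at most $\sqrt{3/q}\cdot\sqrt{\gamma^2q}=\sqrt3\,\gamma$. For the third, Lemma~\ref{lem:flat} gives $\|\Pi_\ell x''_\ell\|_2^2\le(6\sqrt{\bar p}/q)^{1/2}\|x''_\ell\|_2^2$. Each point lies on $\Lambda$ lines, so this term is at most $\Lambda(6\sqrt{\bar p}/q)^{1/2}\le\gamma$, by \eqref{eq:param}.

Thus \eqref{eq:three} is at most $12\gamma$. Summing over $t$ and adding \eqref{eq:exceptional} gives $\sum_tx_t^\top Qx_t\le15\gamma r$.
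\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Since $\OPT$ is monotone in the sparsity, Theorem~\ref{thm:reduction} gives the gap $2^m/15$ for every $p$ in
\[
[sq,\bar p]=\big[2^{(2a_2+2)m},\ 2^{(2a_2+3)m}\big].
\]
As $m$ varies, these intervals cover all large integers. For large $m$, the gap exceeds $p^c$ with $c=1/(4a_2+6)$. For a formula with $N_0$ variables, the reduction is deterministic, takes time $N_0^{O(m)}$, and has $n=N_0^{\Theta(m)}$. Fixed $m$ gives the first claim.

For the second claim, take $m=\lceil(\log N_0)^{1/\eps}\rceil$ and $p=sq$. The running time is quasi-polynomial. Also $(\log n)^{1-\eps}=O(m^{1-\eps^2})$, so the gap exceeds $2^{(\log n)^{1-\eps}}$ for large $N_0$.
\end{proof}

\section{Discussion and Future Work}

\textbf{When the joint problem is harder than one component.}
For $r=O(p)$, exact single-component optimization yields a constant fraction of the joint optimum, together with a certified upper bound. For unrestricted $r$, no polynomial-time procedure can do this unless $\mathrm P=\mathrm{NP}$ (or $\mathrm{NP}\subseteq\mathrm{BPP}$, for randomized procedures). This covers every efficient rule for choosing among stage-wise paths. The constants in our algorithms have not been optimized, and we have not tested the algorithms numerically.

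\textbf{The exponent.}
Theorem~\ref{thm:gap} determines the exponent $1/2$ for the relaxation \eqref{eq:rel}, but we have not determined the computational exponent. The constant $c$ in Theorem~\ref{thm:hard} is small and depends on the constant in the parallel repetition theorem. Beating $\sqrt p$ by a power of $p$ requires an upper bound stronger than $\REL$. The sparse factorization of $I-P$ suggests constraints that could be added to the relaxation.

\textbf{Few components.}
Our reduction needs $r$ to grow with the input. It says nothing about whether a single sparse component is NP-hard to approximate within every constant factor.

\begin{thebibliography}{99}

\bibitem{zou} H.~Zou, T.~Hastie and R.~Tibshirani. Sparse principal component analysis. \emph{J. Comput. Graph. Statist.}, 15(2), 2006.

\bibitem{daspremont} A.~d'Aspremont, L.~El~Ghaoui, M.~I. Jordan and G.~R.~G. Lanckriet. A direct formulation for sparse PCA using semidefinite programming. \emph{SIAM Review}, 49(3), 2007.

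\bibitem{berk} L.~Berk and D.~Bertsimas. Certifiably optimal sparse principal component analysis. \emph{Math. Program. Comput.}, 11, 2019.

\bibitem{chan} S.~O. Chan, D.~Papailiopoulos and A.~Rubinstein. On the approximability of sparse PCA. In \emph{COLT}, 2016.

\bibitem{mackey} L.~Mackey. Deflation methods for sparse PCA. In \emph{NIPS}, 2008.

\bibitem{chenghu} D.~Cheng and Q.~Hu. A decomposition framework for certifiably optimal orthogonal sparse PCA. arXiv:2603.01144, 2026.

\bibitem{asteris} M.~Asteris, D.~Papailiopoulos, A.~Kyrillidis and A.~G. Dimakis. Sparse PCA via bipartite matchings. In \emph{NIPS}, 2015.

\bibitem{delpia} A.~Del~Pia. Sparse PCA on fixed-rank matrices. \emph{Math. Program.}, 198, 2023.

\bibitem{dey} S.~S. Dey, M.~Molinaro and G.~Wang. Solving sparse principal component analysis with global support. arXiv:2010.11152, 2020.

\bibitem{corywright} R.~Cory-Wright and J.~Pauphilet. Sparse PCA with multiple components. arXiv:2209.14790, 2022.

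\bibitem{delpiazhou} A.~Del~Pia and D.~Zhou. Sparse PCA with overlapping supports: NP-hardness and an FPTAS. arXiv:2611.15810, 2026.

\bibitem{vu} V.~Q. Vu, J.~Cho, J.~Lei and K.~Rohe. Fantope projection and selection: a near-optimal convex relaxation of sparse PCA. In \emph{NIPS}, 2013.

\bibitem{bss} J.~Batson, D.~A. Spielman and N.~Srivastava. Twice-Ramanujan sparsifiers. In \emph{STOC}, 2009.

\bibitem{youssef} P.~Youssef. A note on column subset selection. arXiv:1212.0976, 2012.

\bibitem{feigewelfare} U.~Feige. On maximizing welfare when utility functions are subadditive. \emph{SIAM J. Comput.}, 39(1), 2009.

\bibitem{halmos} P.~R. Halmos. Normal dilations and extensions of operators. \emph{Summa Brasil. Math.}, 2, 1950.

\bibitem{margulis} G.~A. Margulis. Explicit constructions of graphs without short cycles and low density codes. \emph{Combinatorica}, 2(1), 1982.

\bibitem{mss} A.~W. Marcus, D.~A. Spielman and N.~Srivastava. Interlacing families I: bipartite Ramanujan graphs of all degrees. \emph{Ann. of Math.}, 182(1), 2015.

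\bibitem{feige} U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM}, 45(4), 1998.

\bibitem{raz} R.~Raz. A parallel repetition theorem. \emph{SIAM J. Comput.}, 27(3), 1998.

\bibitem{cmm} M.~Charikar, K.~Makarychev and Y.~Makarychev. Integrality gaps for Sherali--Adams relaxations. In \emph{STOC}, 2009.

\bibitem{stark} H.~M. Stark and A.~A. Terras. Zeta functions of finite graphs and coverings. \emph{Adv. Math.}, 121(1), 1996.

\bibitem{cheney} E.~W. Cheney. \emph{Introduction to Approximation Theory}. McGraw-Hill, 1966.

\bibitem{hastad} J.~H{\aa}stad. Some optimal inapproximability results. \emph{J. ACM}, 48(4), 2001.

\bibitem{gw} O.~Goldreich and A.~Wigderson. Tiny families of functions with random properties: a quality-size trade-off for hashing. \emph{Random Structures Algorithms}, 11(4), 1997.

\bibitem{dinur} I.~Dinur. The PCP theorem by gap amplification. \emph{J. ACM}, 54(3), 2007.

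\end{thebibliography}

\appendix

\section{Proof of the Packing Theorem}\label{app:pack}

We test $P$ and $I-P$ against a matrix that is nearly positive semi-definite on sparse vectors. Matrices that decay geometrically with distance in a graph of large girth were used for local positivity by Charikar, Makarychev and Makarychev \cite{cmm}. We establish positivity through the standard generating function of non-backtracking walks \cite{stark}.

Let $\Gamma$ be the incidence graph, and give the edge between a point $i$ and a line $\ell$ the sign $\sigma_\ell[i]$. The sign of a walk is the product of the signs of its edges. Set
\[
J=20k^2,\qquad\rho_0=(2p^2)^{-1/k}.
\]
The girth exceeds $4J$, so two vertices are joined by at most one non-backtracking walk of length at most $2J$. Define $Z_\rho\in\R^{n\times n}$ as follows. If $i,j\in\mathcal C$ are at distance $2d\le2J$ in $\Gamma$, then $(Z_\rho)_{ij}$ is $\rho^d$ times the sign of the shortest path between them. In particular, $(Z_\rho)_{ii}=1$ for $i\in\mathcal C$. All other entries are zero.

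\subsection{Positivity on Sparse Vectors}

\begin{lemma}\label{lem:local}
If $0\le\rho\le\rho_0$ and $z$ is supported in $\mathcal C$, then
\[
z^\top Z_\rho z\ge-\big(1+p^{-2}\|z\|_0\big)\|z\|_2^2 .
\]
\end{lemma}

\begin{proof}
Let $S$ be the support of $z$, and let $s_0=2p^{2k+2}$. We use twice that the norm of a symmetric matrix is at most its largest absolute row sum.

\textbf{Large supports:}
Suppose $|S|\ge s_0$. At most $p^{2k}$ points lie at distance less than $2k$ from a given point. Every other entry in its row has absolute value at most $\rho_0^k=1/(2p^2)$. So the absolute row sums of $(Z_\rho)_S$ are at most $p^{2k}+|S|/(2p^2)\le|S|/p^2$.

\textbf{Small supports:}
Suppose $|S|<s_0$. Let $\Gamma'$ be the subgraph formed by $S$ and all paths of length at most $2J$ between points of $S$. It has at most $M=Js_0^2$ vertices, and
\begin{equation}\label{eq:tail}
2M^2=12800\,k^4p^{8k+8}\le(2p^2)^{20k}=\rho_0^{-J}.
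\end{equation}
Let $N_j$ be the symmetric matrix whose entries sum the signs of the non-backtracking walks of length $j$ between two vertices of $\Gamma'$. Define $H(\tau)=\sum_{j\ge0}\tau^jN_j$ for $0\le\tau\le\sqrt{\rho_0}$.

Non-backtracking walks of length at most $2J$ from a given vertex have distinct endpoints, so there are at most $M$ of them. Cutting longer walks into pieces shows that at most $M^{l+1}$ have length in $(2Jl,2J(l+1)]$. By \eqref{eq:tail}, the absolute row sums of $\sum_{j>2J}\tau^jN_j$ are at most
\begin{equation}\label{eq:rows}
\sum_{l\ge1}M^{l+1}\rho_0^{Jl}\le2M^2\rho_0^J\le1 .
\end{equation}
In particular, the series converges uniformly, and $H$ is continuous.

Let $A$ be the signed adjacency matrix of $\Gamma'$ and $D$ its degree matrix. Extending a walk by one edge and subtracting the extensions that backtrack gives $N_1=A$, $N_2=A^2-D$, and $N_{j+1}=N_jA-N_{j-1}(D-I)$ for $j\ge2$. Hence
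\[
H(\tau)\big(I-\tau A+\tau^2(D-I)\big)=(1-\tau^2)I .
\]
So $H(\tau)$ is invertible on the whole interval. It is symmetric and continuous, and $H(0)=I$. Therefore it is positive definite on the whole interval.

On $S\times S$, the matrix $Z_\rho$ equals $\sum_{j\le2J}\rho^{j/2}N_j$. By \eqref{eq:rows}, it differs there from $H(\sqrt\rho)$ by a matrix of norm at most $1$. Thus $z^\top Z_\rho z\ge-\|z\|_2^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pack}}

\begin{proof}
Let $P=\sum_tx_tx_t^\top$ and $f(\rho)=\ip P{Z_\rho}$. This is a polynomial of degree at most $J$. We bound it on $[0,\rho_0]$.

\textbf{Lower bound:}
Lemma~\ref{lem:local}, applied to each $x_t|_{\mathcal C}$, gives $f(\rho)\ge-2r$.

\textbf{Upper bound:}
For $j\in[n]$, let $y_j=((I-P)e_j)|_{\mathcal C}$. Exact orthogonality makes $I-P$ a projector, so $\sum_jy_jy_j^\top=(I-P)_{\mathcal C}$. Hence $\|y_j\|_2\le1$ and $\sum_j\|y_j\|_2^2\le|\mathcal C|$. The matrix $P$ has at most $rp^2$ nonzero entries, so $\sum_j\|y_j\|_0\le|\mathcal C|+rp^2$. By Lemma~\ref{lem:local},
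\[
|\mathcal C|-f(\rho)=\sum_jy_j^\top Z_\rho y_j\ge-|\mathcal C|-p^{-2}\big(|\mathcal C|+rp^2\big).
\]
Thus $f(\rho)\le3|\mathcal C|+r$.

\textbf{The linear coefficient:}
Markov's inequality \cite{cheney} states that a polynomial of degree at most $J$ satisfies $|f'(0)|\le(2J^2/\rho_0)\max_{[0,\rho_0]}|f|$. Therefore
\[
f'(0)\le\frac{6J^2}{\rho_0}\,(|\mathcal C|+r)=K(|\mathcal C|+r).
\]
On the other hand, two points are at distance $2$ exactly when they share a line, and that line is unique. So
\[
f'(0)=\sum_\ell\sum_{i\ne j}\sigma_\ell[i]\sigma_\ell[j]P_{ij}\ge\sum_\ell\sigma_\ell^\top P\sigma_\ell-\Lambda\tr P .
\]
Since $\tr P=r$, the theorem follows.
\end{proof}

\section{Proofs of the Auxiliary Lemmas}

\subsection{Proof of Lemma~\ref{lem:star}}\label{app:star}

\begin{proof}
Let $H$ be the set of rows of $W$ with $\ell_1$-norm greater than $k$, and let $V=W_{[n]\setminus H}$. Let $L$ be the diagonal matrix with entries $L_i=\sum_j|V_{ij}|\le k$. Below, sums over $i$ and the inverse $L^{-1}$ are restricted to the indices with $L_i>0$.

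For each such $i$, draw $j_1,\dots,j_k$ independently, taking the value $j$ with probability $|V_{ij}|/L_i$. Put
\[
a_i=e_i+k^{-1/2}\sum_{l=1}^k\operatorname{sign}(V_{ij_l})\,e_{j_l}.
\]
This vector is $(k+1)$-sparse, and it is nonzero because $a_i[i]\ge1$. Expanding the outer product gives
\[
S_0:=\sum_i\frac{L_i}k\,\E\,a_ia_i^\top=\frac2kL+\frac2{\sqrt k}V+\frac{k-1}k\,VL^{-1}V .
\]
By diagonal dominance, $V\preceq L$. Hence $0\preceq VL^{-1}V\preceq V\preceq I$. It follows that
\[
\frac2{\sqrt k}V\preceq S_0\preceq5I,\qquad\tr S_0\le\frac2k\|V\|_1+3\tr V .
\]

Let $\mathcal A$ consist of all possible vectors $a_i$ and the vectors $e_j$ with $j\in H$, and let $S=S_0+I_H$. The two summands occupy disjoint coordinates, so $S\preceq5I$. Also $W\preceq2V+2I_H\preceq2\sqrt k\,S$. The trace bound follows from $\|V\|_1+k|H|\le\|W\|_1$.

For the selection, put $\theta=\ip QS/\ip CS$, so that $\ip{Q-\theta C}S=0$. Then either some $j\in H$ has $e_j^\top(Q-\theta C)e_j\ge0$, or some $i$ has $\E\,a_i^\top(Q-\theta C)a_i\ge0$. In the second case, fix $j_1,\dots,j_k$ one at a time, keeping the conditional expectation nonnegative. Each conditional expectation is computable in polynomial time, since every term of the quadratic form involves at most two of the indices.
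\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:popular} and~\ref{lem:sampler}}\label{app:pcp}

The first proof uses the fact, also exploited by H{\aa}stad \cite{hastad}, that distant labels of a clause tuple rarely have the same restriction. The second combines the expander-neighborhood sampler of Goldreich and Wigderson \cite{gw} with limited independence.

\begin{proof}[Proof of Lemma~\ref{lem:popular}]
Label each $v$ at random, choosing $\beta$ with probability at least $\gamma^{10}f(v,\beta)$. Give each $u$ a popular label if it has one. For such a $u$, the expected fraction of satisfied edges is at least $\gamma^{13}$. So at most $\kappa^\nu\gamma^{-13}|U|$ vertices have a popular label.

Fix such a $u$, and let $\mathcal G$ be its set of popular labels. Let $\alpha,\alpha'$ be independent and uniform in $\mathcal G$, and let $g_v(\beta)=\Pr[\pi_{uv}(\alpha)=\beta]$. By the Cauchy--Schwarz inequality and $f^2\le f$,
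\[
\gamma^6\le\Big(\E_v\sum_\beta f(v,\beta)g_v(\beta)\Big)^2\le\gamma^{-10}\Pr_{v,\alpha,\alpha'}[\pi_{uv}(\alpha)=\pi_{uv}(\alpha')]\le\gamma^{-10}\,\E\,(2/3)^{\dist(\alpha,\alpha')}.
\]
Here $\dist$ counts the positions, out of $\nu$, at which two labels differ.

Fix an integer $j_0\ge1$ with $1+6(2/3)^{j_0}\le\kappa^{-1/2}$. Apply Jensen's inequality, and then extend the sum over $\alpha'\in\mathcal G$ to all $7^\nu$ labels. This gives
\[
\gamma^{16j_0}\le\E\,(2/3)^{j_0\dist(\alpha,\alpha')}\le\frac{(1+6(2/3)^{j_0})^\nu}{|\mathcal G|}\le\frac{\kappa^{-\nu/2}}{|\mathcal G|}.
\]
So there are at most $\kappa^{\nu/2}\gamma^{-13-16j_0}|U|$ popular pairs. This is at most $\gamma|U|$ once $\kappa^{a_1/2}\le2^{-14-16j_0}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sampler}]
Let $j=3a_1+2$. For large $m$, we have $\gamma s\ge2j$ and $\gamma\le1/4$. Regular expanders of constant degree can be constructed in polynomial time on any number of vertices (see \cite{dinur}). Take one on $[N]$, add loops so that the degree at least doubles and becomes a power of $2$, and raise the graph to a power $O(m)$. We obtain a $D$-regular multigraph whose normalized second singular value $\lambda$ satisfies $\lambda^2\le\gamma^{j+3}$. Here $D=2^{O(m)}$ is a power of $2$, is at least $s$, and does not depend on $N$.

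Index the neighbors of each vertex by $\F_D$, and fix distinct $y_1,\dots,y_s\in\F_D$. For each vertex $z$ and each polynomial $g$ over $\F_D$ of degree less than $j$, include in $\Omega$ the tuple of neighbors of $z$ with indices $g(y_1),\dots,g(y_s)$. With $b=D^j$, the first property follows from regularity.

Let $|A|\le\gamma^3N$. For a random $z$, the fraction of its neighbors in $A$ has mean at most $\gamma^3$ and variance at most $\lambda^2\gamma^3$. By Chebyshev's inequality, it exceeds $2\gamma^3$ with probability at most $\gamma^j$. For any other $z$, the entries of the tuple are $j$-wise independent. Counting the $j$-subsets of positions that land in $A$ shows that $\gamma s$ or more entries lie in $A$ with probability at most
\[
\binom sj(2\gamma^3)^j\Big/\binom{\gamma s}j\le(4\gamma^2)^j\le\gamma^j .
\]
The total is at most $2\gamma^j\le\gamma^{3a_1+1}=\gamma8^{-\nu}\le\gamma7^{-\nu}$.
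\end{proof}

\end{document}
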